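# The Regret Bound of OB-PE Is Tight under Balanced Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm `OB-PE` treats a continuous armed bandit with an $s$ times differentiable reward on $[-1,1]^d$ as a misspecified linear bandit with Legendre features. Its regret bound $\widetilde O(T^{1/2+d/(4s)})$ exceeds the minimax rate $T^{(s+d)/(2s+d)}$, and its authors asked whether a finer analysis could close the gap. For every $d\ge2$ we show that it cannot when the designs are deterministic, sparse and *balanced*, meaning that no arm receives much more than its share of the weight. This covers sparse G-optimal designs and the standard Frank–Wolfe designs. Our lower bound matches the upper bound for every polynomial degree, up to logarithms, and is nearly linear once $d\ge2s$. The hard instances have zero or polynomially small noise. They use the algorithm's own grid, except that a finer one is needed when $s=1$ and $d\le3$. A second result drops balance: for any deterministic admissible rule that depends only on the active set, degree-$N$ features amplify a small misspecification by order $N^{(d-1)/2}$, up to logarithms, on some noiseless continuous reward.

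## 1 Introduction

We study the maximization of an unknown reward $f:\mathcal X\to\mathbb R$ on $\mathcal X=[-1,1]^d$ from $T$ sequential evaluations. When $f$ has $s$ bounded derivatives, the minimax cumulative regret has order $T^{(s+d)/(2s+d)}$, up to logarithms. There are two ways of reducing this problem to linear bandits with polynomial features.

1. Local representation: the domain is cut into bins, and a polynomial of low degree is fitted in each. This attains the minimax rate (Liu et al., 2021).
2. Global representation: one polynomial of high degree $N$ is fitted on the whole domain. This is `OB-PE` (Anonymous, n.d.), which runs the phased elimination of Lattimore et al. (2020) on $D\asymp N^d$ Legendre features.

The global method has misspecification $\varepsilon=O(N^{-s})$. Its guarantee is

$$R_T=\widetilde O\big(\sqrt{DT}+\sqrt D\,\varepsilon T\big)=\widetilde O\big(\sqrt{N^dT}+N^{d/2-s}\,T\big),\tag{1}$$

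which gives $T^{1/2+d/(4s)}$ at degree $N=T^{1/(2s)}$. Without the factor $\sqrt D$ in front of $\varepsilon$, (1) would give the minimax rate. Appendix E.2 of that paper leaves open whether the factor can be removed for its particular features.

We show that, for $d\ge2$ and the usual choices of design, both terms of (1) are attained for every $N$. The reason is that the reward decides which arms stay active. A smooth reward can steer the algorithm onto a set where least squares amplifies errors by the full factor $\sqrt D$. The construction needs a deterministic design rule and very small noise, both of which the hypotheses of (1) allow. When $s=1$ and $d\le3$ it also needs a finer grid.

### 1.1 Related works

Following Du et al. (2020), Lattimore et al. (2020) proved that the factor $\sqrt D$ is necessary for some features. Theirs are nearly orthogonal vectors from the Johnson–Lindenstrauss lemma, so that result does not apply to polynomials or to smooth rewards.

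Maran & Szepesvári (2025) showed that, under a given sampling distribution, the amplification in least squares is governed by the Lebesgue constant. We adopt this viewpoint. In our setting, however, the learner chooses the distribution, and chooses it again in every phase.

The closest work is Maran & Szepesvári (2026). They obtain polylogarithmic amplification offline for a class of Fourier-diagonal kernels, and they remove the amplification online by splitting the domain. They also construct a kernel with square-root amplification offline, and discuss regret floors for phased elimination with nested feature classes. To our knowledge, no earlier work determines the regret exponent of `OB-PE` for $d\ge 2$.

Our tools from approximation theory are classical: Chebyshev nodes, divided differences, Bernstein polynomials, and Sündermann's (1984) bound for projections on a ball.

## 2 Preliminaries

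Fix integers $d\ge2$ and $s\ge1$, and a horizon $T\ge3$. In round $t$ the learner plays $x_t$ and observes $f(x_t)+\eta_t$, where the $\eta_t$ are i.i.d. and $\sigma$-subgaussian. We write

$$R_T=\sum_{t=1}^T\Big(\sup_{\mathcal X}f-f(x_t)\Big),\qquad \|f\|_{\mathcal C^s}=\max_{|\alpha|\le s}\|\partial^\alpha f\|_\infty .$$

The Legendre features of degree $N\ge1$ span the space $\mathcal P_N$ of polynomials of total degree at most $N$. Its dimension is $D=\binom{N+d}{d}$. Phased elimination depends on the features only through this span. For a finite set $A$, let $D_A$ be the dimension of $\mathcal P_N$ restricted to $A$.

The arms form the grid $\Gamma^d$, where $\Gamma=\{-1,-1+1/M,\dots,1\}$, $M\ge1$, and $2M$ is an integer. The original algorithm uses $M\approx\sqrt T/2$.

The letters $c,C$ denote positive constants that depend only on $d$ and $s$ and may change from line to line. Appendix A lists the notation.

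## 3 The algorithm and its designs

Fix $\kappa\ge2$.

**Definition 1.** A probability distribution $\rho$ on $A\subseteq\Gamma^d$ is a *$\kappa$-admissible design* if

* (a) $p(x)^2\le\kappa D_A\sum_{y\in A}\rho(y)p(y)^2$ for all $p\in\mathcal P_N$ and $x\in A$;
* (b) its support has at most $\kappa D$ points.

It is *$\kappa$-balanced* if moreover

* (c) $\rho(x)\le\kappa/D_A$ for all $x\in A$.

> **Algorithm 1** (`OB-PE`)
>
> **Require:** degree $N$, initial budget $m_1\in[D,\kappa D]$, width $\beta\ge1$, and a deterministic rule assigning an admissible design to each active set and phase.
>
> Set $A_1=\Gamma^d$. For $j=1,2,\dots$, until $T$ rounds have been played:
> 1. Put $m_j=2^{j-1}m_1$ and $w_j=\beta\sqrt{D/m_j}$. Let $\rho_j$ be the design on $A_j$.
> 2. Pull each $x\in A_j$ exactly $\lceil m_j\rho_j(x)\rceil$ times.
> 3. Fit $\hat p_j\in\mathcal P_N$ to these observations by least squares.
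> 4. Set $A_{j+1}=\{x\in A_j:\max_{A_j}\hat p_j-\hat p_j(x)\le w_j\}$.

By (a), the values of $\hat p_j$ on $A_j$ are uniquely determined. Lattimore et al. (2020) require (a) with constant $2$, a support of at most $4D\log\log D+16$ points, and $m_1=\lceil4D\log\log D\rceil+16$. They take $\beta=4\sqrt{\log(|\Gamma|^dT)}$. We call these the *standard parameters*.

Condition (c) is our addition. The usual designs satisfy it automatically.

**Proposition 1.** *Every G-optimal design satisfies $\rho(x)\le1/D_A$. Every iterate of the Frank–Wolfe method with exact line search, started from the uniform distribution on $D_A$ arms with independent features, satisfies $\rho(x)\le2/D_A$.*

Frank–Wolfe is the usual way of computing the sparse designs that phased elimination requires (Todd, 2016).

### 3.1 A set on which balanced designs fail

**Theorem 2. (Informal)** *On a fine enough grid, there is a product set $F$ of about $N^d$ arms on which least squares, under any balanced design, turns a perturbation of size $1$ into an error of about $N^{d/2}$. This remains true when arbitrary arms near the origin are added to $F$.*

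The formal statement is Lemma 8 in Appendix B. We choose $F$ so that polynomials in $\mathcal P_N$ satisfy exactly one relation on it, $\sum_{y\in F}a_yp(y)=0$. Under equal weights, the residual of a function $g$ is $a\langle a,g\rangle/\|a\|_2^2$. We arrange that about $N^d$ entries of $a$ have size $1$, that one has size $N^{d/2}$, and that $\|a\|_2^2=O(N^d)$. Then $g=\operatorname{sign}a$ leaves a residual of size $N^{d/2}$ at the large entry.

## 4 Main results

### 4.1 Lower bound for smooth rewards

**Theorem 3.** *Let $M\ge\frac14T^{2/\max\{2s,d\}}$. Run Algorithm 1 with any degree $N\ge1$ and with $\kappa$-balanced designs. If $0\le\sigma\le(\kappa MT)^{-C}$, there is a reward with $\|f\|_{\mathcal C^s}\le1$ such that*

$$\mathbb E R_T\ \ge\ \big(\kappa\log(MT)\big)^{-C}\,\min\Big\{T,\ \sqrt{N^dT}+N^{d/2-s}\,T\Big\}.$$

The proof is in Appendix C.3. The original grid meets the condition on $M$ whenever $s\ge2$ or $d\ge4$. As is usual for worst-case bounds, $f$ depends on $T$ and on the algorithm.

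The reward is a sum of two parts. The first is a polynomial with a peak near the origin. It keeps every arm active until a chosen phase, after which only $F$ and a neighbourhood of the peak remain. The second is a small oscillation that vanishes at every arm pulled up to that phase. The next fit sees it for the first time and amplifies it, so that the whole peak is eliminated.

Combining Theorem 3 with (1) gives the exact rate.

**Corollary 4.** *Take the standard parameters, $N\le T$, and deterministic designs that are G-optimal or are Frank–Wolfe iterates as in Proposition 1. Take $M=\frac12\lceil\sqrt T\rceil$, or $M=T$ if $s=1$ and $d\le3$. The worst-case expected regret of `OB-PE`, over the unit ball of $\mathcal C^s$ and all $1$-subgaussian noise laws, is*

$$\widetilde\Theta\Big(\min\big\{T,\ \sqrt{N^dT}+N^{d/2-s}T\big\}\Big).$$

*Its minimum over $N$ is $\widetilde\Theta\big(T^{\min\{1,\ 1/2+d/(4s)\}}\big)$.*

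Indeed, here $\kappa=O(\log T)$. For $d<2s$ the two terms balance at $N=T^{1/(2s)}$. For $d\ge2s$ the second term is always at least $T$.

### 4.2 Lower bound without balance

An unbalanced design might amplify less. The next result limits what can be gained in the misspecified linear bandit bound.

**Theorem 5.** *Let $N\ge C$, $M\ge CN^2$ and $0<\varepsilon\le\kappa^{-2}D^{-1}N^{-(d-1)/2}$. Run Algorithm 1 with $\kappa$-admissible designs that depend only on the active set. There is a continuous $f$ with $\|f\|_\infty\le1$, within uniform distance $\varepsilon$ of $\mathcal P_N$, for which the regret with noiseless observations satisfies*

$$R_T\ge c\,\kappa^{-1}N^{(d-1)/2}\,\varepsilon T .$$

The proof is in Appendix C.4. Thus, with the standard parameters, a bound $\widetilde O(\sqrt{DT}+\Lambda_N\varepsilon T)$ valid for all $\varepsilon$ must have $\Lambda_N\ge N^{(d-1)/2}$, up to logarithms. Substituting $\varepsilon=N^{-s}$ in such a bound gives at best the exponent $\min\{1,\frac12+\frac d{4s+2}\}$, which is still above the minimax one. The reward in Theorem 5 need not lie in the unit ball of $\mathcal C^s$. For smooth rewards, the theorem therefore limits this route of analysis and not the regret itself.

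### 4.3 Comparison with state of the art

| Result | Exponent of $T$ | $s=2,\ d=2$ | $s=2,\ d=4$ |
|---|---|---|---|
| Minimax rate (Liu et al., 2021) | $\frac12+\frac d{4s+2d}$ | $2/3$ | $3/4$ |
| `Zooming`, upper bound (Kleinberg et al., 2008) | $\frac12+\frac d{4+2d}$ | $3/4$ | $5/6$ |
| `OB-PE`, upper bound (Anonymous, n.d.) | $\min\{1,\frac12+\frac d{4s}\}$ | $3/4$ | $1$ |
| `OB-PE`, lower bound (Corollary 4) | $\min\{1,\frac12+\frac d{4s}\}$ | $3/4$ | $1$ |

Table 1: Worst-case regret exponents, with logarithms omitted.

For $d\ge2s-1$, the worst case of `OB-PE` with balanced designs is polynomially worse than that of `Zooming`, which uses only Lipschitz continuity.

## 5 Conclusions

With deterministic balanced designs and the grids of Corollary 4, the gap between `OB-PE` and the minimax rate in dimension $d\ge2$ belongs to the algorithm. Neither another degree nor a sharper analysis under the same hypotheses can reduce its exponent.

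**Future works.** Our construction shapes the active set at the scale of the grid, which noise of constant variance would disturb. We do not know whether such noise lowers the exponent. We also do not determine the regret on smooth rewards under randomized or unbalanced designs.

## References

Anonymous. Orthogonal function representations for continuous armed bandits. Manuscript under double-blind review, n.d.

S. Du, S. Kakade, R. Wang, and L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12:363–366, 1960.

R. Kleinberg, A. Slivkins, and E. Upfal. Multi-armed bandits in metric spaces. *STOC*, 2008.

T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.

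Y. Liu, Y. Wang, and A. Singh. Smooth bandit optimization: generalization to Hölder space. *AISTATS*, 2021.

D. Maran and C. Szepesvári. Beyond least squares: uniform approximation and the hidden cost of misspecification. *NeurIPS*, 2025.

D. Maran and C. Szepesvári. Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967, 2026.

B. Sündermann. On projection constants of polynomial spaces on the unit ball in several variables. *Mathematische Zeitschrift*, 188:111–117, 1984.

M. J. Todd. *Minimum-Volume Ellipsoids: Theory and Algorithms*. SIAM, 2016.

## A Index of the notations

| Symbol | Meaning |
|---|---|
| $\lambda$ | $\kappa\log(MT)$ |
| $X\gtrsim Y$ | $X\ge\lambda^{-C}Y$ |
| $X\asymp Y$ | $cY\le X\le CY$ |
| $\mu_j(x)$ | least-squares weight $\lceil m_j\rho_j(x)\rceil/m_j$ |
| $F$, $a_y$ | the product set and the coefficients of its relation |
| $F'$ | a part of $F$ on which $a_y$ has size about $1$ |
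| $G$ | $F\setminus[-\frac12,\frac12]^d$ |
| $U$ | a small cube around the origin, containing the peak |

## B Formal statement of the amplification property

We use two facts about a univariate polynomial $\psi$ of degree $k$. The first is Markov's inequality on $[-1,1]$, namely $\|\psi'\|_\infty\le k^2\|\psi\|_\infty$. It implies that dividing $\psi$ by $t-t_0$, for a zero $t_0\in[-1,1]$, multiplies its sup norm by at most $k^2$.

The second is that, if $\psi$ has $k$ simple zeros in $\Gamma$, then every other $x\in\Gamma$ satisfies

$$|\psi(x)|\ge\frac1{Mk}\min_{\psi(t)=0}|\psi'(t)|.\tag{2}$$

To see this, note that $\log|\psi|$ is concave between consecutive zeros and monotone beyond the extreme ones. So it suffices to treat $x=t\pm1/M$ for a zero $t$. Then

$$|\psi(x)|=\frac{|\psi'(t)|}M\prod_{t'\ne t}\frac{|x-t'|}{|t-t'|},$$

where $t'$ runs over the other zeros. The factors smaller than one have the form $1-1/i$ for distinct integers $i\ge2$. Their product is at least $1/k$.

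### B.1 Nodes in one dimension

**Lemma 6.** *Let $L,n$ be integers with $L\ge C\log M$, $n\ge CL$ and $M\ge Cn^2\log n$. There is a random polynomial $\omega$ of degree $n$, whose zeros form an $n$-point set $Y\subset\Gamma$, and a random subset $Y'\subset Y\cap[\frac34,1]$, with the following properties. Put $a_t=1/\omega'(t)$ for $t\in Y$. Every realization satisfies:*

1. *$\sum_ta_t^2\le Cn$ and $\max_t|a_t|\ge c\sqrt{n/L}$.*
2. *$|Y'|\ge cn/\sqrt L$. Each $t\in Y'$ has $|a_t|\ge c/\sqrt L$ and lies at distance at least $c/(n\sqrt L)$ from the rest of $Y$.*
3. *$|a_t|\le CM^3\,0.6^L$ whenever $|t|\le\frac12$.*
4. *The leading coefficient of $\omega$ is at most $C^n$ in modulus.*
5. *Some polynomial $Q$ of degree $2n-4$ has $|Q|\le1$ on $[-1,1]$, $Q=0$ on $Y$, and $Q\ge e^{-CL}$ on $\Gamma\setminus Y$.*

*Moreover, for every $x$ and every $r\ge1/M$,*

$$\mathbb P\big(\operatorname{dist}(x,Y')\le r\big)\le Crn\sqrt L.\tag{3}$$

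*Proof.* We start from nodes of Chebyshev type and modify them three times. At each stage, the *coefficient* of a node is the reciprocal of the derivative of the current polynomial at that node.

**Step 1: initial nodes.** Let $k=n+L-2$, let $\mathrm{Ch}_k$ be the Chebyshev polynomial of degree $k$, and draw $\varphi$ uniformly from $[\pi/3,2\pi/3]$. The zeros of $\mathrm{Ch}_k-\cos\varphi$ are $t_j=\cos\theta_j$, $1\le j\le k$, where $\theta_j$ is uniform on the middle third of $[(j-1)\pi/k,j\pi/k]$. They satisfy

$$|\mathrm{Ch}_k'(t_j)|=\frac{k\sin\varphi}{\sin\theta_j},\qquad|t_i-t_j|\ge\frac{c|i-j|}{k^2}.$$

Round each $t_j$ to a nearest $\tilde t_j\in\Gamma$, and put $\Omega(t)=k^{-1}2^{k-1}\prod_j(t-\tilde t_j)$. The sum $\sum_{i\ne j}1/(M|t_i-t_j|)$ is at most $Ck^2\log k/M$, which is small by hypothesis. Hence the rounded nodes are distinct, and the coefficient of $\tilde t_j$ has modulus $\asymp\sin\theta_j$.

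For $x\in[-1,1]$, let $t_j$ be the zero nearest to $x$, so that $|x-t_i|\ge|t_j-t_i|/2$. The same sum and Markov's inequality give

$$2^{k-1}\prod_{i\ne j}|x-\tilde t_i|\le2\cdot2^{k-1}\prod_{i\ne j}|x-t_i|\le2k^2 .$$

Thus $\|\Omega\|_\infty\le4k$.

Call a node *flat* if $L^{-1/2}\le\theta_j\le2L^{-1/2}$. There are $\asymp k/\sqrt L$ flat nodes, all in $[1-3/L,1]$. Put $h=1/(k\sqrt L)$. A flat node is at distance $\asymp h$ from its two neighbours. It is at distance at least $cih$ from the $i$-th node on either side, because $|\cos\theta_j-\cos\theta|\ge cL^{-1/2}|\theta_j-\theta|$ for $\theta\in[0,\pi]$.

**Step 2: suppressing the centre.** For $1\le i\le L$, delete the node $e_i$ nearest to $-i/(20L)$. These nodes lie in $[-0.1,0]$ and are at least $1/(40L)$ apart. Divide the polynomial by

$$E(t)=\prod_{i=1}^L\frac{t-e_i}{1-e_i}.$$

This multiplies each remaining coefficient by $E(t)$. We have $|E|\le1$ on $[-1,1]$, $|E|\le0.6^L$ on $[-\frac12,\frac12]$, and $E(t)\ge t^L$ on $[0,1]$. So all coefficients are at most $C$ in modulus, and the flat ones have modulus $\asymp L^{-1/2}$.

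**Step 3: two adjacent pairs.** Choose distinct nodes $v_1,v_2\in[0.1,0.2]$, put $v_i'=v_i+1/M$, and multiply the polynomial by $(t-v_1')(t-v_2')$. There are now $n$ nodes. Coefficients outside $[-\frac12,\frac12]$ change by factors $\asymp1$, and those inside grow by at most $M^2$. By (2) applied to $\Omega$, the two new coefficients have modulus at most $CkM^2\,0.6^L$.

**Step 4: a large coefficient.** Take two consecutive flat nodes $t',t''$. Replace $t''$ by a point $t^*\in\Gamma$ between them with $|t^*-t'|\asymp h/\sqrt k$. This is possible because $M\ge Cn^2$. The final polynomial is

$$\omega(t)=\frac{\Omega(t)\,(t-v_1')(t-v_2')(t-t^*)}{E(t)\,(t-t'')}.$$

The modulus of the coefficient of a node $t\ne t^*$ is multiplied by $|t-t''|/|t-t^*|$. This factor is $\asymp\sqrt k$ for $t=t'$ and $\asymp1$ otherwise. For the new node, the spacing bound of Step 1 gives

$$\frac{|a_{t^*}|}{|a_{t'}|}=\prod_{t\ne t',t^*}\frac{|t'-t|}{|t^*-t|}\le\exp\Big(\frac{Ch}{\sqrt k}\cdot\frac{\log k}h\Big)\le C .$$

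Let $Y'$ consist of the flat nodes other than $t',t''$. Properties 1–4 follow. The densities of the $\theta_j$ sum to at most $3k/\pi$. The flat angles with $|\cos\theta-x|\le2r$ fill an interval of length at most $Cr\sqrt L$. Together these give (3).

**Step 5: the polynomial $Q$.** Fix $x\in[-1,1]$. Dividing $\Omega$ by $t-t''$, and by $t-e_i$ for the $e_i$ nearest to $x$, costs a factor of at most $k^4$. The other distances $|x-e_i|$ have product at least $(L-1)!/(80L)^{L-1}\ge c^L$. Since $k\le M\le e^L$, we get $\|\omega\|_\infty\le e^{CL}$. By (2) and property 1, $|\omega|\ge e^{-CL}$ on $\Gamma\setminus Y$.

Put

$$Q_0(t)=\frac{\omega(t)^2}{(t-v_1)(t-v_1')(t-v_2)(t-v_2')}.$$

This polynomial has degree $2n-4$ and vanishes on $Y$. Since $v_i$ and $v_i'$ are adjacent in $\Gamma$, the denominator lies in $(0,16]$ on $\Gamma\setminus Y$. So $Q_0\ge e^{-CL}$ there, while $\|Q_0\|_\infty\le e^{CL}$ by Markov's inequality. Take $Q=Q_0/\|Q_0\|_\infty$. ∎

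### B.2 Multi-dimensional construction

In this subsection we assume

$$N\ge\lambda^{C_0},\qquad M\ge C_0N^2\log N,\qquad L=\lceil K\log M\rceil.\tag{4}$$

Here $K$ is a large constant, and $C_0$ is a large constant chosen after $K$.

Choose $n_1,\dots,n_d$ as equal as possible with $\sum_i(n_i-1)=N+1$. Since $d\ge2$,

$$2n_i-4\le N,\qquad N-n_i\ge N/3.\tag{5}$$

Apply Lemma 6 independently in each coordinate, obtaining $\omega_i,Y_i,Y_i',Q_i$. Define

$$F=\prod_iY_i,\qquad F'=\prod_iY_i',\qquad G=F\setminus[-\tfrac12,\tfrac12]^d,\qquad a_y=\prod_i\frac1{\omega_i'(y_i)}.$$

A monomial of degree at most $N$ has exponent at most $n_i-2$ in some variable $x_i$. The divided difference on $Y_i$ annihilates that power. Therefore

$$\sum_{y\in F}a_y\,p(y)=0\qquad(p\in\mathcal P_N).\tag{6}$$

The Lagrange polynomial $I_y(x)=a_y\prod_i\omega_i(x_i)/(x_i-y_i)$ equals $1$ at $y$ and $0$ on the rest of $F$. It has a single term of degree $N+1$, which is $a_y$ times a term independent of $y$. Hence $I_y-(a_y/a_{y'})I_{y'}\in\mathcal P_N$ for all $y,y'\in F$. In particular $D_F\ge|F|-1\ge cN^d$.

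The next lemma makes these polynomials very small near the origin.

**Lemma 7.** *There is $u\in(0,\frac18]$, depending only on $d$, such that the following holds with $U=[-u,u]^d$. For each $y\in G$ there is a polynomial $q_y$ with $q_y=I_y$ on $F$, $\;q_y-I_y\in\mathcal P_N$, and $|q_y|\le e^{-N}$ on $U$.*

*Proof.* Choose $i$ with $|y_i|>\frac12$. The function $\psi=I_y/\omega_i(x_i)$ is analytic on the closed complex polydisc of radius $\frac14$. By properties 1 and 4, both $|\psi|$ and $|\omega_i|$ are at most $C^N$ there.

Let $\psi_0$ be the Taylor polynomial of $\psi$ at the origin of total degree $N-n_i$, and put $q_y=I_y-\omega_i\psi_0$. The first two claims are immediate. For $x\in U$, apply Cauchy's estimate to $\tau\mapsto\psi(\tau x)$ on the disc $|\tau|\le1/(4u)$. With (5), this gives $|q_y(x)|\le2C^{2N}(4u)^{N/3}$, which is at most $e^{-N}$ for small $u$. ∎

**Lemma 8.** *Assume (4). Let $A\subset\Gamma^d$ satisfy $F\subseteq A\subseteq F\cup U$, and put $V=A\setminus G$. Let $g(y)=\operatorname{sign}a_y$ on a set containing at least half the points of $F'$ and contained in $F'$, and let $g=0$ elsewhere on $A$. Let $p$ be the least-squares fit of $g$ in any phase that uses a $\kappa$-balanced design on $A$. Then*

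$$\max_V|p|\le1,\qquad\max_G|p|\ge H:=c\,\kappa^{-2}L^{-3d/2}N^{d/2}.$$

*Proof.* Let $\mu$ be the weights of the phase. We have $\rho\le\mu\le\rho+1/D$, and $\mu$ has the same support as $\rho$. Since $D_A\ge cN^d$, Definition 1 gives, with $B=C\kappa$,

$$\mu(A)\le B,\qquad\mu(x)\le\frac B{N^d},\qquad\max_Av^2\le BN^d\|v\|_\mu^2\quad(v\in\mathcal P_N).\tag{7}$$

Put $\xi=M^{-K/2}$. Write $O^*(\xi)$ for a quantity bounded by $M^C\xi$, with $C$ independent of $K$. For large $K$, such quantities are smaller than any fixed constant. By properties 1 and 3, $a_y=O^*(\xi)$ for $y\in F\setminus G$. By Lemma 7, every $q_y$ is $O^*(\xi)$ on $V$.

Let $e=g-p$ be the residual, so that $\langle e,v\rangle_\mu=0$ for all $v\in\mathcal P_N$. Since $\|p\|_\mu\le\|g\|_\mu$, (7) gives $|p|\le BN^{d/2}$ on $A$.

Let $z$ maximize $|a_y|$ over $F$. Property 1 gives $|a_z|\ge c(N/L)^{d/2}$, so $z\in G$. It also gives $\|a\|_2^2\le CN^d$. For $y\in G$, put $v_y=q_y-(a_y/a_z)q_z\in\mathcal P_N$.

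**Almost all weights on $G$ are large.** Take distinct $y,y'\in G$ with $|a_y|\le|a_{y'}|$. Applying (7) to $q_y-(a_y/a_{y'})q_{y'}\in\mathcal P_N$ gives

$$1\le BN^d\big(\mu(y)+\mu(y')\big)+O^*(\xi).$$

So $\mu(y)\ge1/(3BN^d)$ for all $y\in G$, with at most one exception.

**The residual is large on $G$.** Let $e_*=\max_G|e|$. The equation $\langle e,v_y\rangle_\mu=0$ reads

$$\mu(y)e(y)=\frac{a_y}{a_z}\,\mu(z)e(z)+O^*(\xi).$$

Hence $|e(y)|\le3B^2e_*|a_y/a_z|+O^*(\xi)$ for every non-exceptional $y\in G$. The exceptional point, if there is one, has $|a_ye(y)|\le|a_z|e_*$. By property 2 and (6),

$$c\Big(\frac NL\Big)^d\le\sum_Fa_yg(y)=\sum_Fa_ye(y)\le|a_z|e_*+3B^2e_*\frac{\|a\|_2^2}{|a_z|}+O^*(\xi).$$

Since $|a_z|\le\|a\|_2^2/|a_z|$, it follows that $e_*\ge c\kappa^{-2}L^{-3d/2}N^{d/2}$. This is large by (4), and $|g|\le1$. So the same bound holds for $\max_G|p|$, with a smaller $c$.

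**The fit is small on $V$.** Put $v=p-\sum_{y\in G}p(y)v_y\in\mathcal P_N$. It vanishes on $G\setminus\{z\}$. By (6),

$$v(z)=\frac1{a_z}\sum_{y\in G}a_yp(y)=O^*(\xi).$$

On $V$ we have $v=p+O^*(\xi)$ and $e=-p$. Therefore $0=\langle e,v\rangle_\mu=-\|v\|_\mu^2+O^*(\xi)$. By (7), $\max_Av^2=O^*(\xi)$, and so $|p|\le1$ on $V$. ∎

## C Missing proofs

### C.1 Proof of Proposition 1

Let $\mathrm{lev}(x)=\sup_pp(x)^2/\|p\|_\rho^2$ be the leverage of $x$. Since $\|p\|_\rho^2\ge\rho(x)p(x)^2$, we have $\rho(x)\le1/\mathrm{lev}(x)$. The $\rho$-average of the leverage is $D_A$.

For a G-optimal design, the maximal leverage is also $D_A$ (Kiefer & Wolfowitz, 1960). So $\mathrm{lev}=D_A$ on the support, and $\rho\le1/D_A$.

A Frank–Wolfe step picks an arm $x$ of maximal leverage and replaces $\rho$ by $(1-\tau)\rho+\tau\delta_x$, where

$$\tau=\frac{\mathrm{lev}(x)/D_A-1}{\mathrm{lev}(x)-1}\le\frac1{D_A}.$$

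Before the step, $\mathrm{lev}(x)\ge D_A$, so $\rho(x)\le1/D_A$. After it, $\rho(x)\le2/D_A$, and no other weight has increased. ∎

### C.2 The critical phase

**Lemma 9.** *Let the observations be noiseless, let $0<\delta\le\kappa^{-1/2}$, and let $\ell$ be the first index with $w_\ell<\delta$. Then $w_\ell\ge\delta/\sqrt2$, and:*

* *If $m_\ell\ge T/(16\kappa)$, one of the rewards $\pm\delta x_1/4$ has regret at least $\delta T/(64\kappa)$.*
* *Otherwise $\ell\le\log_2T$, and phase $\ell+1$ ends by round $T/2$, whatever the reward.*

*Proof.* Since $w_1\ge\kappa^{-1/2}$, we have $\ell\ge2$ and $w_\ell=w_{\ell-1}/\sqrt2\ge\delta/\sqrt2$.

Both linear rewards are fitted exactly and have oscillation $\delta/2$. So no arm is eliminated before the end of phase $\ell$, and the first $\min\{T,m_\ell\}$ pulls are the same for both. In each of these rounds the two regrets sum to $\delta/2$. This proves the first case.

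Phase $j$ lasts at most $m_j+\kappa D\le2\kappa m_j$ rounds. So phases $1,\dots,\ell+1$ last at most $8\kappa m_\ell$ rounds. Together with $2^{\ell-1}\le m_\ell$, this proves the second case. ∎

To prove a bound $R_T\ge c\delta T/\kappa$, we may therefore assume the second case. We then write $w=w_\ell$. It suffices to find a reward for which all arms of $A_{\ell+2}$ are suboptimal by at least $cw$. Note that $w_j\ge\sqrt2\,w$ for $j<\ell$.

### C.3 Proof of Theorem 3

We first take $\sigma=0$.

**The first term.** Take $\delta=\kappa^{-1/2}\min\{1,\sqrt{D/T}\}$. Then $m_\ell>D/\delta^2\ge T$, and Lemma 9 gives

$$R_T\gtrsim\min\{T,\sqrt{N^dT}\}.\tag{8}$$

It remains to find a reward with $R_T\gtrsim T\min\{1,N^{d/2-s}\}$.

**Large degrees.** Suppose that $M<C_0N^2\log N$. If $N>T$, then (8) suffices. Otherwise $N\gtrsim\sqrt M\gtrsim T^{1/\max\{2s,d\}}$. If $d\ge2s$, this gives $N^d\gtrsim T$. If $d<2s$, it gives $\sqrt{N^dT}\gtrsim N^{d/2-s}T$. In both cases (8) suffices again.

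In each remaining case we specify $\delta$ and assume the second case of Lemma 9. Let $Z$ be the union of the supports of the designs that the rule assigns to the full grid in phases $1,\dots,\ell$. This set does not depend on the reward, and $|Z|\le C\lambda N^d$.

Fix a smooth function $\chi$ supported in $(-1,1)^d$, with $0\le\chi\le1$ and $\chi(0)=1$.

**Small degrees.** Suppose that $N<\lambda^{C_0}$. Put $r=c(\lambda N^d)^{-1/d}$ and $\delta=c\kappa^{-1/2}r^s$, so that $\delta\gtrsim1$. By counting, the slab $\{x\in\mathcal X:x_1\le-0.9\}$ contains a cube $x^\circ+(-r,r)^d$ that misses $Z$. Take

$$f(x)=0.6\,w\,x_1+3w\,\chi\big((x-x^\circ)/r\big).$$

Then $\|f\|_{\mathcal C^s}\le1$. By induction, the fit in each phase $j\le\ell$ is $0.6wx_1$, whose oscillation $1.2w$ causes no elimination before phase $\ell$. Phase $\ell$ keeps only arms with $x_1\ge-\frac23$. These have $f\le0.6w$, whereas $\sup f\ge2.4w$. So $R_T\gtrsim T$.

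**The main range.** Now (4) holds. With $H$ from Lemma 8, put

$$r=\frac c{NL\lambda},\qquad\delta=c\min\{\kappa^{-1/2},Hr^s\}.$$

Then $\delta\gtrsim\min\{1,N^{d/2-s}\}$. By (4), $r\ge1/M$ and $H\ge100$.

*Step 1: a hidden oscillation.* By (3) and independence, the expected number of points of $Z$ within sup-norm distance $r$ of $F'$ is at most

$$C\lambda N^d\,(CrN\sqrt L)^d .$$

If the constant in $r$ is small, this is less than half the lower bound $c(N/\sqrt L)^d$ on $|F'|$ given by property 2. Fix a realization in which the number does not exceed its expectation.

By property 2, each point of $F'$ is more than $2r$ away from the rest of $F$. So each point of $Z$ is within distance $r$ of at most one point of $F'$. Hence the set $F''$ of points of $F'$ farther than $r$ from $Z$ contains at least half of $F'$. Define

$$g(x)=\sum_{y\in F''}\operatorname{sign}(a_y)\,\chi\big((x-y)/r\big).$$

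The summands have disjoint supports, so $|g|\le1$ and $\|g\|_{\mathcal C^s}\le Cr^{-s}$. The function $g$ vanishes on $Z$, on $U$ and on $F\setminus F''$.

*Step 2: a polynomial that selects $F$.* Put $Q(x)=d^{-1}\sum_iQ_i(x_i)$. By (5), $Q\in\mathcal P_N$. It satisfies $|Q|\le1$, vanishes on $F$, and is at least $\gamma:=e^{-CL}$ on $\Gamma^d\setminus F$. With $\zeta=N^{-2s}/100$, Markov's inequality gives $\|\zeta Q\|_{\mathcal C^s}\le0.01$.

Fix a smooth function from $[-1,1]$ to $[0,1]$ that equals $1$ on $[-u/4,u/4]$ and vanishes outside $[-u/2,u/2]$. Let $b_0$ be its Bernstein polynomial of degree $\lfloor N/d\rfloor$, and put $b(x)=\prod_ib_0(x_i)\in\mathcal P_N$. The Bernstein operator does not increase the sup norm of any derivative. This fact and Hoeffding's inequality give

$$0\le b\le1,\qquad\|b\|_{\mathcal C^s}\le C,\qquad\max_{\Gamma^d}b\ge0.99,\qquad b\le e^{-cN}\ \text{ on }\mathcal X\setminus U .$$

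By continuity, there is $\alpha\in[0.9,1.1]$ for which the polynomial

$$f_0=w\big(\alpha b+\zeta(\gamma/2-Q)\big)$$

has maximum exactly $w$ on $\Gamma^d$. By (4), $1.1e^{-cN}\le\zeta\gamma/4$. Consequently

$$f_0\ge\frac{w\zeta\gamma}2\ \text{ on }F,\qquad f_0\le-\frac{w\zeta\gamma}4\ \text{ on }\Gamma^d\setminus(F\cup U).\tag{9}$$

Also $f_0\ge-0.02w$ everywhere, and $f_0\le0.02w$ outside $U$.

*Step 3: the run.* Consider the two rewards

$$f_\pm=f_0\pm\frac{5w}H\,g .$$

The choice of $\delta$ gives $\|f_\pm\|_{\mathcal C^s}\le1$.

Since $g=0$ on $Z$, induction shows that phases $1,\dots,\ell$ use the full grid and return the fit $f_0$. Its oscillation on the grid is at most $1.02w$, which causes no elimination before phase $\ell$. Phase $\ell$ leaves

$$A_{\ell+1}=\{x\in\Gamma^d:f_0(x)\ge0\},$$

which is the same set for both signs. By (9), $F\subseteq A_{\ell+1}\subseteq F\cup U$.

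In phase $\ell+1$ the fit is $f_0\pm(5w/H)p$, with $p$ as in Lemma 8. For one of the two signs, the fit is at least $5w$ at some point of $G$. On $A_{\ell+1}\setminus G$ it is at most $1.05w$. Since $w_{\ell+1}<w$, we obtain $A_{\ell+2}\subseteq G$.

On $G$ the reward is at most $0.02w+0.05w$. At the grid maximizer of $f_0$, which lies in $U$, it equals $w$. So every round after $T/2$ costs at least $0.9w$, and $R_T\gtrsim T\min\{1,N^{d/2-s}\}$.

**Small noise.** If $D>T$, the first phase never ends and the proof of (8) is unaffected. So assume $D\le T$.

With probability at least $\frac12$, all $|\eta_t|$ are at most $\nu=\sigma\sqrt{2\log(4T)}$. On this event, (a) and (b) show that the noise changes each fit by at most $2\kappa\sqrt D\,\nu$ on its active set. Every elimination decision used above has margin at least $(\kappa MT)^{-C}$. For (9), this holds because $\gamma\ge M^{-C}$. So all these decisions persist when the exponent in the hypothesis on $\sigma$ is large enough.

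The set $A_{\ell+1}\cap U$ may now depend on the noise. It does not depend on the sign in $f_\pm$, and Lemma 8 covers every possible value of it. Thus, for each noise sequence in the event, one of at most two fixed rewards incurs the stated regret. One of these rewards incurs at least a quarter of that regret in expectation. ∎

### C.4 Proof of Theorem 5

We use the following theorem of Sündermann (1984). For a Euclidean ball $\mathcal B\subset\mathbb R^d$ with $d\ge2$, every linear projection of $C(\mathcal B)$ onto $\mathcal P_N$ has norm at least $cN^{(d-1)/2}$ with respect to the sup norm.

Put $\Lambda=N^{(d-1)/2}$ and $\delta=c_0\Lambda\varepsilon$, and assume the second case of Lemma 9. A small constant $c_1$ is fixed below, and $c_0$ is then chosen small in terms of $c_1$. In this proof, $\|\cdot\|$ and $\operatorname{osc}$ denote the maximum modulus and the oscillation on $\Gamma^d$. Since $M\ge CN^2$, Markov's inequality gives $\sup_{\mathcal X}|p|\le2\|p\|$ for $p\in\mathcal P_N$.

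**Hiding a residual.** Let $S_j$ be the least-squares operator of phase $j$ on the full grid. All these operators come from one design $\rho$. For $j<\ell$, the weights $\mu_j$ and $\mu_\ell$ therefore differ by at most $1/m_j$, on at most $\kappa D$ points. If $S_\ell e=0$ and $q=S_je$, then

$$\|q\|^2\le\kappa D\,\langle q,e\rangle_{\mu_j}=\kappa D\big(\langle q,e\rangle_{\mu_j}-\langle q,e\rangle_{\mu_\ell}\big)\le\frac{\kappa^2D^2}{m_j}\|q\|\,\|e\| .$$

We have $D/m_j\le w_j$ and $w\le c_0/(\kappa^2D)$. So $\|e\|\le10w$ implies $\|S_je\|\le w_j/100$.

We use rewards of the form

$$f=f_0+e,\qquad e=t(g-S_\ell g),$$

where $g$ is continuous with $|g|\le1$, $\;f_0\in\mathcal P_N$, $\;\operatorname{osc}f_0\le1.3w$ and $\|e\|\le10w$. Such a reward is within $t$ of $\mathcal P_N$. No arm is eliminated before phase $\ell$, because $1.3/\sqrt2+0.02<1$. The fit in phase $\ell$ is $f_0$.

In both cases below, $t\le Cw/(c_1\Lambda)\le\varepsilon$ and $\|f\|_\infty\le Cw\le1$. We also use that a least-squares fit of $g$ has the same weighted mean as $g$. Its maximum modulus on the active set is therefore at most its oscillation there plus one.

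**Case 1: some $g$ has $H:=\operatorname{osc}S_\ell g\ge c_1\Lambda$.** Take $t=5w/H$ and $f_0=(1.3w/H)S_\ell g$. Then $\|e\|\le t(H+2)\le10w$, and

$$f=tg-\frac{3.7w}HS_\ell g .$$

Every arm that survives phase $\ell$ has $S_\ell g\ge\min_{\Gamma^d}S_\ell g+3H/13$. Its gap is at least $3.7\cdot\frac3{13}w-2t\ge w/2$.

**Case 2: no such $g$ exists.** Then $\|S_\ell g\|\le2c_1\Lambda$ whenever $|g|\le1$. Let $x^\circ$ be a grid point nearest to the origin. With $n=\lfloor N/2\rfloor$ and $\sin\theta=|x-x^\circ|/(2\sqrt d)$, define the Fejér polynomial

$$b(x)=\Big(\frac{\sin n\theta}{n\sin\theta}\Big)^2\in\mathcal P_{N-2}.$$

It satisfies $b(x^\circ)=1$ and

$$0\le b(x)\le1-c\min\{1,N^2|x-x^\circ|^2\},\qquad b(x)\le\frac C{N^2|x-x^\circ|^2}.$$

Take

$$f_0(x)=-w\,\big(1-b(x)\big)\Big(1+\frac{|x-x^\circ|^2-1/4}{20d}\Big).$$

Then $-1.2w\le f_0\le0=f_0(x^\circ)$. The set $A=A_{\ell+1}=\{x\in\Gamma^d:f_0(x)\ge-w\}$ does not depend on $g$. It contains the grid points of the ball of radius $\frac12$ about $x^\circ$, and it lies in the concentric ball $\mathcal B$ of radius $\frac12+C/N^2$. Markov's inequality on the smaller ball, followed by Chebyshev's growth bound along diameters, gives

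$$\sup_{\mathcal B}|p|\le C\max_A|p|\qquad(p\in\mathcal P_N).\tag{10}$$

By (a) and (10), the least-squares operator $S'$ of phase $\ell+1$ is a projection of $C(\mathcal B)$ onto $\mathcal P_N$. Sündermann's theorem and (10) give a continuous $g$ with $|g|\le1$ and $\max_A|S'g|\ge c\Lambda$. Extend $g$ continuously to $\mathcal X$ with the same bound. After a change of sign if necessary, $p=S'g-(S'g)(x^\circ)$ satisfies

$$H:=\max_Ap=\max_A|p|\ge c_2\Lambda .$$

Take $t=5w/H$. Both $\|e\|$ and $\|tS_\ell g\|$ are at most $15c_1w/c_2$, which is at most $0.1w$ for small $c_1$.

The fit in phase $\ell+1$ equals $f_0+tp-tS_\ell g$ plus a constant. Without that constant, its maximum on $A$ is at least $3.7w$. So every survivor $x$ has $p(x)\ge H/2$.

By (10) and Bernstein's inequality, $|\nabla p|\le CNH$ within distance $\frac14$ of $x^\circ$. Since $p(x^\circ)=0$, every survivor satisfies $|x-x^\circ|\ge c/N$, and hence $f_0(x)\le-c_3w$.

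The constants $c_2$ and $c_3$ do not depend on $c_1$. Choose $c_1$ so small that also $\|e\|\le c_3w/4$. Then every survivor has gap at least $c_3w/2$. ∎
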